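# Sharp Signal Thresholds for Laplace Variational Inference in Bayesian Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope models reduce a multivariate regression to a subspace of the responses. Kim, Lee and Park (2026) fit them by coordinate-ascent Laplace variational inference (CALVI) and show that a single Laplace update is close in total variation to the exact update. We prove that such accuracy does not imply consistency, and we determine how much signal CALVI needs in a correctly specified, identifiable example. The example has four responses, spherical errors and coefficients of squared size $h\to0$, with $nh\to\infty$ so that the posterior is consistent. CALVI has a consistent fixed point if and only if $nh^2\to\infty$. That fixed point has bias $2/(nh^2)$, which is negligible only if $nh^3\to\infty$. For $(\log n)/n\ll h\ll n^{-1/2}$, a run started at least squares reaches an error of constant order, although every Laplace step along the way has vanishing total variation error. Exact coordinate ascent from the same start remains consistent. The condition $nh^2\to\infty$ suffices for a consistent fixed point in every fixed dimension with spherical errors. When the envelope dimension is large and equals half the number of responses, we also prove a sample-size lower bound for well-conditioned fixed points that does not need the symmetry of the example.

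**Keywords:** Envelope models, Laplace variational inference, Inconsistency, Weak signals, Lower bounds

## 1 Introduction

The response envelope of Cook et al. (2010) is the smallest subspace that contains the regression coefficients and reduces the error covariance. Estimating it allows the remaining variation in the responses to be discarded. Bayesian versions of the model were developed by Khare et al. (2017) and Chakraborty and Su (2024), who compute the posterior by Markov chain Monte Carlo.

Kim et al. (2026) proposed a much faster method. They describe the subspace by the matrix $A$ of Cook et al. (2016) and absorb its normalizing factors into the other parameters. They then run coordinate-ascent variational inference (CAVI), replacing the update of $A$ by a Laplace approximation as in Wang and Blei (2013). Building on Kasprzak et al. (2025), they show under localization and curvature assumptions that the total variation (TV) error of one such update tends to zero. They leave open the behavior of the full iteration, called CALVI.

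Related guarantees are also positive. Choi and Jeong (2026) prove TV accuracy of a constrained Laplace update in a point-process model, uniformly over a class of iterates and fixed points. Keck (2025) proves consistency of variational Laplace estimates in some parametric models, and Wang and Blei (2019) do so for the exact variational optimum. One might therefore expect that if exact CAVI is consistent and every Laplace step is accurate, then CALVI is consistent.

We show that this is false. In a four-response model with spherical errors and squared signal size $h\to0$, the posterior is consistent when $n\gg h^{-1}$. CALVI needs $n\gg h^{-2}$ to have a consistent fixed point, and $n\gg h^{-3}$ for that fixed point to match least squares. Both thresholds are sharp. For $(\log n)/n\ll h\ll n^{-1/2}$, we follow a run that starts at least squares and moves a constant distance from the truth, with TV error $O(\sqrt n\,h)\to0$ at every step. We also give a lower bound for well-conditioned fixed points in high dimensions that does not need the symmetry of this example.

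Several ingredients of the phenomenon are known. Katsevich and Rigollet (2024) show that Laplace and Gaussian variational approximations can have TV errors of the same order but very different errors in the mean. The poor fit of Laplace approximations to curved posteriors motivates Bergamin et al. (2023). Ogden (2017) relates the validity of an approximate likelihood to the size of its score error relative to the information.

The failures previously known to us have different causes. The bias of Laplace methods for small clusters (Breslow and Lin, 1995) comes from local approximations whose error does not vanish. The weak-signal instability of Ghorbani et al. (2019) comes from the mean-field objective itself. In our example, the local error vanishes and exact mean-field inference is consistent.

Sections 2 and 3 review the model and the algorithm. Section 4 gives the thresholds for fixed points, Section 5 treats the iterates, and Section 6 treats large envelopes. Section 7 concludes. All proofs are in the Supplementary Material.

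## 2 Review of the Bayesian response envelope model

Consider the regression
$$Y_i=\mu+\beta X_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N_r(0,\Sigma)\ \text{independently},\quad i=1,\dots,n.\tag{1}$$
The design is fixed, and its centered version satisfies $\mathbb X_c^\top\mathbb X_c=nI_p$. Let $K$ and $L$ be the first $u$ and the last $r-u$ columns of $I_r$, where $1\le u<r$. For $A\in\mathbb R^{(r-u)\times u}$, put
$$C_A=K+LA,\quad D_A=L-KA^\top,\quad J_1=I+A^\top A,\quad J_0=I+AA^\top .$$
We omit the subscript $A$ when it is clear. With $\Gamma=CJ_1^{-1/2}$ and $\Gamma_0=DJ_0^{-1/2}$, the envelope model is
$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^\top+\Gamma_0\Omega_0\Gamma_0^\top .$$
We write $P_A=\Gamma\Gamma^\top$ for the projector onto the envelope and $\|\cdot\|$ for the spectral norm.

The prior is flat in $\mu$, with
$$\Omega\sim\mathcal{IW}(\psi_1I,\nu_1),\quad \Omega_0\sim\mathcal{IW}(\psi_0I,\nu_0),\quad \eta\mid\Omega\sim\mathcal{MN}(0,\Omega,M^{-1}).$$
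The prior density $\pi$ of $A$ is $\mathcal{MN}(A_\pi,U_\pi,V_\pi)$. This class includes the priors in the simulations of Kim et al. (2026). Their working parameters are
$$\tilde\mu=\mu+\beta\bar X,\quad \tilde\eta=C^\top\beta,\quad \tilde\Omega=C^\top\Sigma C,\quad \tilde\Omega_0=D^\top\Sigma D.\tag{2}$$

Let $S$ be the sample covariance of the responses, with divisor $n$, and let $B_{\rm ls}$ be the least squares estimator of $\beta$. Define
$$\hat B=B_{\rm ls}(I+M/n)^{-1},\qquad F=\hat BB_{\rm ls}^\top .$$

## 3 Review of the CALVI algorithm

The variational distribution is a product over $A$ and the four blocks in (2). The iteration depends on it only through the *state* $(A,H,W_1,W_0,N)$. Here $A$ and $H$ are the mean and covariance of the Gaussian envelope factor, and
$$W_1=\mathbb E_q\tilde\Omega^{-1},\qquad W_0=\mathbb E_q\tilde\Omega_0^{-1},\qquad N=n\operatorname{Cov}_q(\tilde\mu).$$
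The mean of $\tilde\eta$ is $C^\top\hat B$, so the plug-in estimate of the coefficients is $\hat\beta(A)=P_A\hat B$.

The following formulas are those of Kim et al. (2026, Algorithm 1 and Section S2), divided by $n$.

**Laplace update.** Put $G_j=S+(N+\psi_jI)/n$, and let primes denote evaluation at $A'$. The exact CAVI update $q^{VI}$ has density proportional to $e^{nf(A')}$, where
$$\begin{aligned}f(A')={}&\Big(1+\frac{\nu_1+\nu_0}{2n}\Big)\log|J_1'|-\tfrac12\operatorname{tr}(W_1C'^\top G_1C')+\operatorname{tr}(W_1C^\top FC')\\&-\tfrac12\operatorname{tr}(W_0D'^\top G_0D')+\tfrac1n\log\pi(A').\end{aligned}\tag{3}$$
CALVI replaces it by $q^L=\mathcal N(A^+,H^+)$, where
$$A^+=\operatorname{argmax}f,\qquad H^+=[-n\nabla^2f(A^+)]^{-1}.\tag{4}$$

**Conjugate updates.** With $Z\sim\mathcal N(0,H^+)$,
$$\begin{aligned}\big(1+\tfrac{\nu_1+p}{n}\big)(W_1^+)^{-1}&=C_{A^+}^\top(G_1-F)C_{A^+}+\mathbb E[Z^\top L^\top G_1LZ]+\tfrac pnW_1^{-1},\\ \big(1+\tfrac{\nu_0}{n}\big)(W_0^+)^{-1}&=D_{A^+}^\top G_0D_{A^+}+\mathbb E[ZK^\top G_0KZ^\top],\\ (N^+)^{-1}&=\mathbb E\big[C_{A^++Z}W_1^+C_{A^++Z}^\top+D_{A^++Z}W_0^+D_{A^++Z}^\top\big].\end{aligned}\tag{5}$$

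A *sweep* consists of (4) followed by (5). A *fixed point* is a state with positive definite $H,W_1,W_0,N$ that a sweep reproduces, for some choice of global maximizer in (4).

## 4 Fixed points of CALVI under a weak signal

### 4.1 The example and its benchmarks

**Assumption 1.** The dimensions and hyperparameters are fixed. The true parameters are $\Sigma=I_r$ and $\beta=\sqrt h\,\Gamma(A^\star)\eta^\star$, where $A^\star$ and $\eta^\star$ are fixed and $\eta^\star$ has rank $u$. The signal strength $h=h_n\in(0,1]$ satisfies $nh\to\infty$.

Under Assumption 1 the envelope is the column space of $\beta$. Thus $A^\star$ is identifiable and the fitted dimension is correct. We write $\delta=(nh)^{-1/2}$.

**Assumption 2.** Assumption 1 holds with $r=4$, $u=p=2$, $A^\star=\eta^\star=I_2$ and $h\to0$.

In this example, the first predictor acts equally on responses 1 and 3, and the second acts in the same way on responses 2 and 4. Let $A_{\rm ls}=(L^\top B_{\rm ls})(K^\top B_{\rm ls})^{-1}$ describe the column space of $B_{\rm ls}$. The *least squares start* is the output of (5) with $A^+=A_{\rm ls}$, $H^+=0$, $W_1=I$ and $N=I$.

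**Proposition 1.** *Suppose that Assumption 2 holds, and let $a_n\to\infty$.*

*(a) The matrix $(A_{\rm ls}-A^\star)/\delta$ converges in distribution to a matrix of independent $\mathcal N(0,4)$ entries. The posterior probability of $\{\|A-A^\star\|>a_n\delta\}$ tends to zero in probability.*

*(b) If $nh/\log n\to\infty$, the iterates $q^{(t)}$ of exact CAVI from the least squares start satisfy*
$$\sup_{t\ge1}\ q^{(t)}\big(\|A-A^\star\|>a_n\delta\sqrt{\log n}\big)\xrightarrow{P}0 .$$
*The same holds if each envelope update maximizes the evidence lower bound (ELBO) over Gaussian distributions.*

Hence neither the mean-field factorization nor a Gaussian envelope factor prevents consistency.

### 4.2 Matching upper and lower bounds

Let $d_n$ be the infimum of $\|A-A^\star\|$ over all fixed points of CALVI, with $d_n=\infty$ if there is none. A lower bound on $d_n$ applies to every run that converges to a fixed point, however it is initialized.

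**Theorem 2.** *Suppose that Assumption 1 holds and $nh^2\to\infty$. Then*
$$d_n=O_P\Big(\frac1{\sqrt{nh}}+\frac1{nh^2}\Big).$$

Neither the condition nor the rate can be improved.

**Theorem 3.** *Suppose that Assumption 2 holds.*

*(a) If $nh^2=O(1)$, then for every $\alpha>0$ there is $c>0$ such that $\liminf_n\mathbb P(d_n\ge c)\ge1-\alpha$.*

*(b) If $nh^2\to\infty$, every sequence of fixed points with $A\xrightarrow{P}A^\star$ satisfies*
$$A=A_{\rm ls}+\frac{2}{nh^2}I_2+o_P\Big(\frac1{\sqrt{nh}}+\frac1{nh^2}\Big).$$

Applying part (a) along subsequences shows that, in the example, $d_n\xrightarrow{P}0$ if and only if $nh^2\to\infty$. Table 1 lists the regimes.

**Table 1.** Fixed points under Assumption 2. Least squares and the posterior converge at rate $\delta$ in every row.

| Signal strength | Fixed point nearest to the truth |
|---|---|
| $n^{-1/3}\ll h\ll1$ | same limiting distribution as least squares |
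| $n^{-1/2}\ll h\ll n^{-1/3}$ | error $(2+o_P(1))/(nh^2)$, of larger order than $\delta$ |
| $n^{-1}\ll h\lesssim n^{-1/2}$ | inconsistent, if it exists at all |

The loss carries over to the regression coefficients.

**Corollary 4.** *Suppose that Assumption 2 holds with $h=n^{-1/2}$. For every $\alpha>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\alpha$, every fixed point satisfies $\|\hat\beta(A)-\beta\|\ge cn^{-1/4}$.*

By comparison, $\|B_{\rm ls}-\beta\|=O_P(n^{-1/2})$. The exponent $1/4$ is the worst that Assumption 1 can force. If $nh^2=O(1)$, every $A$ gives error $O_P(n^{-1/4})$. If $nh^2\to\infty$, the fixed point of Theorem 2 gives error $O_P(n^{-1/2}+n^{-1}h^{-3/2})=o_P(n^{-1/4})$.

## 5 Accurate Laplace updates and an inconsistent run

The failure in Theorem 3 need not be visible in the TV error of any single update.

**Theorem 5.** *Suppose that Assumption 2 holds, $nh/\log n\to\infty$ and $nh^2\to0$. Run CALVI from the least squares start. For every $\alpha>0$ there are $\tau,c,c'>0$ such that, for large $n$ and with probability at least $1-\alpha$, the following hold with $T=\lfloor\tau/h\rfloor$.*

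*(a) In each of the first $T$ sweeps, $f$ has a unique maximizer, its Hessian there is negative definite, and*
$$d_{TV}(q^L,q^{VI})\le c'\sqrt n\,h\longrightarrow0 .$$

*(b) The state after $T$ sweeps satisfies $\|A^{(T)}-A^\star\|\ge c$ and $\|H^{(T)}\|\le c'h$.*

Part (a) is the conclusion of Theorem 2 of Kim et al. (2026), here holding simultaneously at all $T$ steps. By part (b) and Proposition 1, the final CALVI factor nevertheless concentrates on a set to which the posterior and exact CAVI give vanishing probability. Their theorem is not contradicted, since it concerns one step and assumes curvature bounded away from zero.

The cause lies in (2). When $\Sigma=I$, we have $\tilde\Omega=I+A^\top A$ and $\tilde\Omega_0=I+AA^\top$. If both singular values of $A$ are close to $\sigma$, fixing these two matrices leaves $A$ almost free to rotate along a circle. The Laplace update replaces a short arc of that circle by its tangent. If $\lambda$ is the variance along the tangent, about $\lambda I$ is added to both second moments. The covariance updates record this increase, and the next Laplace update moves to a larger circle. The proof establishes the recursion
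$$\sigma^+-\sigma=\frac{\lambda}{2\sigma}-\frac{h(\sigma^2-1)}{8\sigma^2}+o(h),\tag{6}$$
with $\lambda\asymp h$ after the first sweep. Each outward step is much smaller than the radial standard deviation, which has order $n^{-1/2}$, so its effect in TV vanishes. It is still as large as the restoring force supplied by the signal.

## 6 A lower bound for large envelopes

Assumption 2 is symmetric: the singular values of $A^\star$ are equal, as are those of $\beta$. For large $u$, many singular values of any bounded $A$ are close together, and no such symmetry is needed.

**Theorem 6.** *For every $\Lambda\ge1$ there is $c>0$ with the following property. Let $r=2u\ge4$, $p\le r$ and $\nu_0,\nu_1\le\Lambda r$. Suppose that $\psi_0$, $\psi_1$, $\|M\|$, $\|A_\pi\|$, $\|U_\pi^{-1}\|$ and $\|V_\pi^{-1}\|$ are at most $\Lambda$. Let the data follow (1) with*
$$\max\{\|\beta\|^2,\ \|\Sigma-I\|^2,\ r/n\}\le h,\qquad nh<c\,u\min\{u,h^{-1/2}\}.$$
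*Then, with probability at least $1-4e^{-r}$, CALVI has no fixed point at which $\|A\|$, $\|A^{-1}\|$, $\|W_0^{-1}\|$ and $\|W_1^{-1}\|$ are all at most $\Lambda$.*

For instance, take $u=p=\lfloor\sqrt n\rfloor$, $h=n^{-2/5}$, $\Sigma=I$ and $\beta=\sqrt h\,\Gamma(A^\star)\eta^\star$. Let $A^\star$ and $\eta^\star$ be arbitrary matrices with singular values in $[1/2,2]$ and $[1/2,1]$, respectively. Least squares recovers the envelope in spectral norm, because $\|B_{\rm ls}-\beta\|=O_P(\sqrt{r/n})=o_P(\sqrt h)$. With probability tending to one, CALVI has no fixed point with bounded fitted covariances within distance $1/4$ of $A^\star$.

## 7 Concluding remarks and discussion

One-step TV accuracy cannot be extended to consistency of CALVI without a further condition on the signal. In our example, the condition for a consistent fixed point is exactly $nh^2\to\infty$. Proposition 1(b) gives a remedy for that example when $nh/\log n\to\infty$: choose the Gaussian factor by maximizing the ELBO.

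The results have three limitations. Theorem 2 assumes spherical errors and proves that a good fixed point exists, without proving convergence to it. The fixed-dimensional lower bounds are worst-case statements, and we do not know whether Theorem 6 is sharp. Finally, we have studied the iteration without a stopping rule. In the setting of Theorem 5, a run stopped after $o(1/h)$ sweeps is still consistent, because it has barely left its starting value.

---

# Supplementary Material

Section S1 collects three lemmas. Sections S2–S6 prove the results in the order in which they were stated.

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Stein's loss is $\operatorname{St}(X)=\operatorname{tr}(X-I)-\log|X|$, which is nonnegative when $X$ has positive eigenvalues. Primes denote evaluation at $A'=A+\Delta$. Put
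$$R=S-F,\qquad E=R-I,\qquad \epsilon=n^{-1/2}=\sqrt h\,\delta .$$
For a state, with $Z\sim\mathcal N(0,H)$, put
$$V_1=\mathbb E[Z^\top L^\top SLZ],\qquad V_0=\mathbb E[ZK^\top SKZ^\top],\qquad \gamma=\nabla f(A).$$

In Sections S1–S5, Assumption 1 holds and $n$ is large. We work on an event of probability arbitrarily close to one on which $\|E\|\lesssim\epsilon$ and $\|B_{\rm ls}-\beta\|\lesssim\epsilon$. On this event the estimates are deterministic, and $\operatorname{tr}V_j\asymp\operatorname{tr}H$. Constants may depend on the event and on the fixed parameters, and $c>0$ may change from line to line.

## S1 Auxiliary results

Call a state *regular* if $A$, $H$, $N$ and $W_j^{\pm1}$ are $O(1)$ and
$$W_1^{-1}=C^\top RC+V_1+O(1/n),\qquad W_0^{-1}=D^\top SD+V_0+O(1/n).\tag{S1}$$
The output of (5) is regular whenever its inputs are bounded. At a regular state,
$$W_j=J_j^{-1}+O(\epsilon+\|H\|+\|D^\top FD\|).\tag{S2}$$

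**Lemma 7.** *At a regular state, the following hold.*

*(a) With $\mathcal E=(W_0-J_0^{-1})D^\top ECJ_1^{-1}-J_0^{-1}D^\top EC(W_1-J_1^{-1})$,*
$$\gamma=AJ_1^{-1}V_1W_1+W_0V_0AJ_1^{-1}+W_0D^\top FCJ_1^{-1}+\mathcal E+O(1/n).\tag{S3}$$

*(b) Let $g(\Delta)=\frac12\operatorname{St}(J_1^{-1}J_1')+\frac12\operatorname{St}(J_0^{-1}J_0')\ge0$. Then*
$$f(A+\Delta)-f(A)=\langle\gamma,\Delta\rangle-g(\Delta)-m(\Delta),\tag{S4}$$
*where $m(0)=0$ and $\nabla m(0)=0$. At every point, the Hessian of $m$ differs by $O(\epsilon+\|H\|+\|D^\top FD\|)$ from the quadratic form*
$$\Delta\mapsto\operatorname{tr}(J_1^{-1}\Delta^\top L^\top FL\Delta)+\operatorname{tr}(J_0^{-1}\Delta K^\top FK\Delta^\top).\tag{S5}$$

*Proof.* Differentiating (3) gives
$$\gamma=2AJ_1^{-1}-L^\top RCW_1+W_0D^\top SK+O(1/n).$$
Substitute $L^\top=AJ_1^{-1}C^\top+J_0^{-1}D^\top$ and $K=CJ_1^{-1}-DAJ_1^{-1}$. Since $D^\top C=0$, the leading terms become
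$$AJ_1^{-1}(I-C^\top RCW_1)+(I-W_0D^\top SD)AJ_1^{-1}-J_0^{-1}D^\top ECW_1+W_0D^\top(E+F)CJ_1^{-1}.$$
Now (S1) gives (a).

Because $|J_0'|=|J_1'|$, the function $-g$ equals $\log|J_1'|-\frac12\sum_j\operatorname{tr}(J_j^{-1}J_j')$ up to a constant. The functions $\log|J_1'|$ and $\log\pi$ have globally bounded Hessians. Comparing with (3), and using (S2) and $G_j=I+F+O(\epsilon)$, gives (b). ∎

If $A$ is square and invertible, the first two terms of (S3) satisfy
$$\operatorname{tr}\big[J_1A^{-1}(AJ_1^{-1}V_1W_1+W_0V_0AJ_1^{-1})\big]=\operatorname{tr}(V_1W_1)+\operatorname{tr}(V_0W_0)\gtrsim\operatorname{tr}H.\tag{S6}$$

**Lemma 8.** *Every fixed point with $\|A\|\le2$ is regular, with uniform constants.*

*Proof.* We have $G_0\succeq I/2$ and $G_1-F\succeq I/2$, so (5) gives $W_j\preceq3I$. Define the nonnegative form
$$\mathcal Q(\Delta)=\operatorname{tr}(W_1\Delta^\top L^\top G_1L\Delta)+\operatorname{tr}(W_0\Delta K^\top G_0K\Delta^\top).$$
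Multiply the first two lines of (5) by $W_1$ and $W_0$ and take traces. This yields
$$\operatorname{tr}(W_1C^\top(G_1-F)C)+\operatorname{tr}(W_0D^\top G_0D)+\mathbb E\,\mathcal Q(Z)=O(1).\tag{S7}$$

Let $\Delta_0$ be a unit leading eigenvector of $H$, and put $\mathcal Q_0=\mathcal Q(\Delta_0)$. Then $\|H\|\mathcal Q_0\lesssim1$. Since $|J_1'|\ge1+\|A'\|_F^2$, there is a constant $s$ for which $A'=A+s\Delta_0$ satisfies $\log|J_1'|\ge\log|J_1|+1$. By (S7) and the Cauchy–Schwarz inequality, the trace terms in (3) change by $O(\mathcal Q_0^{1/2}+\mathcal Q_0)$ between $A$ and $A'$. The prior term changes by $O(1/n)$. As $A$ maximizes $f$, we obtain $\mathcal Q_0\gtrsim1$, and hence $\|H\|\lesssim1$.

It follows from (5) that $\|W_j^{-1}\|\lesssim1+\|N\|/n$. Also $N^{-1}\succeq CW_1C^\top+DW_0D^\top$ and $CC^\top+DD^\top\succeq I$, so
$$\|N\|\le\max_j\|W_j^{-1}\|.\tag{S8}$$
Therefore $N$ and $W_j^{-1}$ are bounded, and (S1) follows from (5). ∎

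**Coordinates for the example.** Identify $\mathbb R^2$ with $\mathbb C$, and write $[z,w]$ for the real $2\times2$ matrix of the map $a\mapsto za+w\bar a$. Every real $2\times2$ matrix has this form, and $\|[z,w]\|_F^2=2|z|^2+2|w|^2$. Write
$$A=[z,w],\qquad z=\sigma e^{i\vartheta},\qquad \kappa=1+\sigma^2+|w|^2,\qquad \Delta=[e^{i\vartheta}(x+iy),v],$$
with $x,y\in\mathbb R$ and $v\in\mathbb C$. The direction of $y$ is the orthogonal matrix $[ie^{i\vartheta},0]$. Direct multiplication gives
$$J_1=[\kappa,2\bar zw],\qquad J_0=[\kappa,2zw],\qquad A^2=[z^2+|w|^2,\,2w\operatorname{Re}z].$$
Under Assumption 2, $F=hP_{A^\star}+O(h\delta)$ and $L^\top F=A_{\rm ls}K^\top F$. Hence
$$D^\top FC=\tfrac h2(I-A^2)+O(h\delta),\qquad D^\top F=(A_{\rm ls}-A)K^\top F,\tag{S9}$$
where the first relation holds for bounded $A$ and the second holds for all $A$.

**Lemma 9.** *Let $r=4$ and $u=2$. There is an absolute constant $\rho_1>0$ such that the following hold when $\|A-I\|\le\rho_1$.*

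*(a) The function $g$ is even in $y$ and jointly even in $(w,v)$. At $\Delta=0$, we have $\partial_y^2g=8|w|^2/|J_1|$, the mixed second derivatives involving $y$ vanish, and the $(x,v)$ block of the Hessian is $8\sigma^2\kappa^{-2}I_3+O(|w|)$.*

*(b) For $\|\Delta\|\le\rho_1$, $g$ is a smooth function, with bounded derivatives, of*
$$\Phi=\big(2\sigma x+2\operatorname{Re}(\bar wv)+x^2+y^2+|v|^2,\ \ (\sigma+x)v+xw,\ \ y(w+v)\big).$$
*Moreover, $|v|+|w||y|\lesssim\sqrt g$ and $|x|\lesssim\sqrt g+y^2$.*

*Proof.* We have $|J_1|=\kappa^2-4\sigma^2|w|^2$ and
$$g=\frac{2\kappa\kappa'-8\sigma(\sigma+x)\operatorname{Re}\{\bar w(w+v)\}}{|J_1|}-\log\frac{|J_1'|}{|J_1|}-2 .$$
The primed quantities are obtained by replacing $\sigma^2$ with $(\sigma+x)^2+y^2$ and $w$ with $w+v$. Part (a) follows by differentiation.

This formula does not involve $\vartheta$, so we may take $\vartheta=0$. Then
$$J_1'-J_1=[\Phi_1,2(\Phi_2-i\Phi_3)],\qquad J_0'-J_0=[\Phi_1,2(\Phi_2+i\Phi_3)].$$
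Thus $g$ is smooth in $\Phi$, and $g\asymp|\Phi|^2$.

From $\Phi_2$ we get $|v|\lesssim\sqrt g+|w||x|$. From $\Phi_1$ we get $|x|\lesssim\sqrt g+y^2+\rho_1|v|$. For small $\rho_1$, these imply $|x|\lesssim\sqrt g+y^2$ and $|v|\lesssim\sqrt g+|w|y^2$. Finally, $\Phi_3$ gives
$$|w||y|\lesssim\sqrt g+|y||v|\lesssim\sqrt g+\rho_1^2|w||y|.$$
Absorbing the last term proves (b). ∎

## S2 Proof of Proposition 1

The entries of $\sqrt n(B_{\rm ls}-\beta)$ are independent standard normal variables. Let $Z_1$ and $Z_2$ be its upper and lower blocks. Then
$$A_{\rm ls}=(I+\sqrt2\,\delta Z_2)(I+\sqrt2\,\delta Z_1)^{-1},$$
which gives the limiting distribution.

Integrating out the conjugate parameters gives
$$p(A\mid\mathbb Y)\propto\pi(A)\,\big|\Gamma^\top R\Gamma+\tfrac{\psi_1}nI\big|^{-(n-1+\nu_1)/2}\,\big|\Gamma_0^\top S\Gamma_0+\tfrac{\psi_0}nI\big|^{-(n-1+\nu_0)/2}.$$
By the Schur complement formula, $\log|\Gamma^\top R\Gamma|+\log|\Gamma_0^\top R\Gamma_0|=\log|R|+O(1/n)$ uniformly in $A$. Hence
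$$\log p(A\mid\mathbb Y)=\text{const}+\log\pi(A)-\tfrac n2\log\big|I+(\Gamma_0^\top R\Gamma_0)^{-1}\Gamma_0^\top F\Gamma_0\big|+O(1).$$
The matrix $F$ has the same range as $P_{A_{\rm ls}}$, and its nonzero eigenvalues are of order $h$. The last logarithm is therefore of order
$$h\|P_A-P_{A_{\rm ls}}\|^2\asymp h\min\{1,\|A-A_{\rm ls}\|^2\}.$$
Consequently $p(A_{\rm ls}\mid\mathbb Y)\gtrsim1$, and the posterior $\Pi$ satisfies
$$\Pi(\|A-A_{\rm ls}\|>s)\lesssim e^{-cs^2/\delta^2},\qquad 0<s\le1.\tag{S10}$$
This proves (a).

For (b), we use the standard passage from a Kullback–Leibler (KL) bound to contraction, as in Ray and Szabó (2022). Let $q_-$ be the product of the four initial conjugate factors, and set
$$\ell(A)=-\log p(A\mid\mathbb Y)+\mathrm{KL}\big(q_-\,\|\,\Pi(\cdot\mid A)\big)=\text{const}-nf(A).$$

Given $A$, the posterior laws of $\tilde\Omega$ and $\tilde\Omega_0$ are independent inverse-Wishart laws. Their scales are $nC^\top RC+\psi_1J_1$ and $nD^\top SD+\psi_0J_0$, and their degrees of freedom are $n-1+\nu_j$. At $A=A_{\rm ls}$, these parameters are of order $n$ and differ by $O(1)$ from those of $q_-$. Their contribution to the KL divergence is thus $O(1)$.

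Given the covariances as well, $\tilde\eta\sim\mathcal{MN}(C^\top\hat B,\tilde\Omega,(nI+M)^{-1})$ and $\tilde\mu\sim\mathcal N(\bar Y,\Sigma/n)$ independently. The means agree with those of $q_-$, and the inverses and log-determinants of the covariance parameters have bounded expectations under $q_-$. These factors also contribute $O(1)$. Hence $\ell(A_{\rm ls})$ is bounded above.

Take $q_A=\mathcal N(A_{\rm ls},I/n)$. Since $f$ has a bounded Hessian,
$$\mathrm{KL}(q_A\otimes q_-\,\|\,\Pi)=\mathbb E_{q_A}[\log q_A+\ell]\lesssim\log n .$$
In both algorithms, the first update does at least as well as $q_A$, and later updates do not increase the divergence. For any set $\mathcal B$, data processing gives
$$q(\mathcal B)\le\frac{\mathrm{KL}(q\,\|\,\Pi)+\log2}{\log\{1/\Pi(\mathcal B)\}}.$$
Combining this with (S10) proves (b). ∎

## S3 Proof of Theorem 2

Put $\bar d=\delta+(nh^2)^{-1}\to0$. We have $F=h\{C_{A^\star}\Xi C_{A^\star}^\top+O(\delta)\}$ for a fixed positive definite matrix $\Xi$. Let $\mathcal K$ be the compact convex set of $(A,H,U,N)$ with
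$$\|A-A^\star\|\le\Lambda_2\bar d,\qquad 0\preceq H\preceq\frac{\Lambda_1}{nh}I,\qquad 0\preceq U,N\preceq(2+\|A^\star\|^2)I .$$
For a point of $\mathcal K$, define $W_1$, $W_0$ and $N^+$ by (5), with $(A,H)$ in place of $(A^+,H^+)$ and with $U$ in place of the old $W_1^{-1}$. The state $(A,H,W_1,W_0,N)$ is regular. Since $nh^2\to\infty$,
$$\epsilon+\|H\|+\|D^\top FD\|=o(h)\quad\text{uniformly on }\mathcal K .$$

We also have $K^\top FK=h(\Xi+o(1))$. Lemma 7(b) therefore gives $\nabla^2m\succeq c_0hI$ everywhere, where $c_0>0$ does not depend on $\Lambda_1$ or $\Lambda_2$. Because $g$ is minimized at zero, $-\nabla^2f(A)\succeq c_0hI$. Choose $\Lambda_1=1/c_0$.

Since $D^\top C_{A^\star}=A^\star-A$, equation (S3) gives
$$\gamma=-h\,J_0(A^\star)^{-1}(A-A^\star)\Xi+o(h\|A-A^\star\|)+O(h\bar d).$$
For large $n$, the last constant does not depend on $\Lambda_2$. Hence, for sufficiently large $\Lambda_2$, the continuous map
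$$(A,H,U,N)\mapsto\big(A+h^{-1}J_0(A^\star)\gamma\,\Xi^{-1},\ [-n\nabla^2f(A)]^{-1},\ W_1^{-1},\ N^+\big)$$
sends $\mathcal K$ into itself. For the last two components, we use $W_1^{-1}=J_1(A^\star)+o(1)$ and $N^+=I+o(1)$.

By Brouwer's theorem, this map has a fixed point. There $\gamma=0$, so (S4) gives $f(A+\Delta)-f(A)\le-m(\Delta)<0$ for every $\Delta\ne0$. Thus $A$ is the unique global maximizer of $f$, and the state is a fixed point of CALVI. ∎

## S4 Proofs of Theorem 3 and Corollary 4

Consider a fixed point with $d=\|A-I\|\le\rho$, where $\rho\le\rho_1$ is a sufficiently small constant. It is regular by Lemma 8, and $\gamma=0$.

**Step 1: Upper bound on the Laplace variance.** By (S2), $\mathcal E=O(\epsilon(\epsilon+h+\|H\|))$. Equations (S3), (S6) and (S9) give $\operatorname{tr}H\lesssim h(d+\delta)+\epsilon\|H\|$. Therefore
$$\|H\|\lesssim h(d+\delta).\tag{S11}$$

**Step 2: Shape of the Laplace covariance.** Let $\mathcal P=-\nabla^2f(A)$ in the coordinates $(x,y,v)$. By Lemma 7(b) and (S11), $\mathcal P=\nabla^2g(0)+O(\epsilon+h)$. By Lemma 9(a), its $(x,v)$ block has a bounded inverse, and the entries linking that block to $y$ are $O(\epsilon+h)$.

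Under the Laplace factor, the conditional law of $(x,v)$ given $y$ therefore has mean $O(\epsilon+h)y$ and covariance $O(1/n)$. Writing $\lambda=\operatorname{Var}(y)\le\|H\|$, we obtain
$$V_j=\lambda I+O\big(\lambda(\epsilon+h)+1/n\big),\qquad 0\le\mathcal P_{yy}-\frac1{n\lambda}\lesssim(\epsilon+h)^2.\tag{S12}$$

**Step 3: The singular values remain close.** Both $W_j$ and $J_j^{-1}$ equal $\kappa^{-1}I+O(|w|+\epsilon+h)$. Inserting (S9), (S11) and (S12) into (S3) gives
$$0=2\lambda A+\tfrac h2(I-A^2)+O\big(h(d+\delta)(|w|+\epsilon+h)+h\delta\big).$$
The second complex component of the leading terms is $w(2\lambda-h\operatorname{Re}z)$. By (S11), its modulus is at least $h|w|/2$ when $\rho$ is small. Absorbing the error proportional to $|w|$ yields
$$|w|\lesssim\delta+h.\tag{S13}$$

**Step 4: Proof of (a).** Since $\epsilon\le\delta^2+h$, Lemma 9(a) and (S13) give $\mathcal P_{yy}\lesssim\delta^2+h$. By (S12),
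$$\lambda\gtrsim\frac1{n(\delta^2+h)}=\frac{h}{1+nh^2}.$$
Comparison with (S11) gives $d+\delta\gtrsim(1+nh^2)^{-1}$. If $nh^2=O(1)$, this bounds $d$ away from zero. All other fixed points have $d>\rho$, so (a) follows.

**Step 5: Proof of (b).** Let $nh^2\to\infty$ and $d=o(1)$. Then $\epsilon$, $\|H\|$, $\|D^\top FD\|$ and $|w|^2$ are all $o(h)$. In (S5) we have $J_j=2I+o(1)$, and both diagonal blocks of $F$ equal $\frac h2(I+o(1))$. Hence $\mathcal P_{yy}=h(1+o(1))$, and (S12) gives $\lambda=(1+o(1))/(nh)$.

Now use the second identity in (S9), together with $K^\top FC=h(I+o(1))$ and $\mathcal E=o(h\delta)$. Equation (S3) becomes
$$0=\tfrac\lambda2I-\tfrac h4(A-A_{\rm ls})+o\big(\lambda+h\|A-A_{\rm ls}\|+h\delta\big),$$
which proves (b). ∎

Corollary 4 follows from part (a) and
$$\|P_A\hat B-\beta\|\ge\sqrt h\,\|(I-P_A)\Gamma(A^\star)\|-\|\hat B-\beta\|\ge c\sqrt h\min\{1,\|A-A^\star\|\}-O(\epsilon).\qquad∎$$

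## S5 Proof of Theorem 5

Put $\zeta=\sqrt n\,h\to0$, so that $\epsilon=\zeta\delta^2$ and $h=\zeta^2\delta^2$. By Proposition 1(a), we may also assume that the initial state satisfies $2b\delta\le|w|\le\delta/(2b)$ for a small constant $b>0$.

We analyze one sweep from a regular state satisfying
$$\begin{gathered}|\sigma-1|\le\rho,\qquad b\delta\le|w|\le\delta/b,\qquad|\vartheta|\le\Lambda\delta,\qquad \|W_j^{-1}\|,\|N\|\le3,\\ \|V_j-\lambda I\|\le h\delta\quad(j=0,1)\quad\text{for some }\lambda\in[0,h/b^2].\end{gathered}\tag{S14}$$
Here $\rho\le b^2/10$ is a constant that is sufficiently small compared with $\rho_1$, and $\Lambda$ is chosen in Step 4. The initial state satisfies (S14) with $\lambda=0$ if $\Lambda$ is large. All estimates below are uniform over such states. In particular, $\|H\|\lesssim h$, $W_j=J_j^{-1}+O(\epsilon)$ and $\nabla^2m=O(\epsilon)$.

**Step 1: The gradient.** By (S3) and (S9),
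$$\kappa^2\gamma=2\lambda A+\tfrac h2(I-A^2)+O(h\delta).$$
The partial derivatives of $f$ at $\Delta=0$ are therefore
$$\gamma_x=\frac{4\lambda\sigma-h(\sigma^2-1)\cos\vartheta}{\kappa^2}+O(h\delta),\quad \gamma_y=-\frac{h\sin\vartheta}{\kappa}+O(h\delta),\quad \gamma_v=O(h\delta).\tag{S15}$$
These constants do not depend on $\Lambda$.

**Step 2: The region $\|\Delta\|>\rho_1$.** Put $\Theta'=C'W_1C'^\top+D'W_0D'^\top$, so that $|\Theta'|=|J_1'|^2|W_1||W_0|$. Completing the square in (3) gives
$$f(A')=\text{const}-\tfrac12\operatorname{St}(R\Theta')-\tfrac12\operatorname{tr}(W_1\Delta^\top L^\top FL\Delta)-\tfrac12\operatorname{tr}(W_0D'^\top FD')+\chi(A')/n .$$
Here $\chi(A')$ is $\frac{\nu_1+\nu_0}2\log|J_1'|+\log\pi(A')$ minus a nonnegative quadratic. Thus $\sup e^\chi$ and $\int e^\chi$ are bounded, and $\chi(A)=O(1)$.

At $A'=A$, the Stein term is $O(1/n)$ and the next term vanishes. By (S9), the last trace is of order $h\|A'-A_{\rm ls}\|^2$ for every $A'$. Since $\rho$ is small compared with $\rho_1$,
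$$n\{f(A')-f(A)\}\le-cnh+\chi(A')+O(1)\qquad(\|\Delta\|>\rho_1).\tag{S16}$$

**Step 3: The maximizer.** Use the coordinates $\xi=(x,\delta y,v)$. For $\|\Delta\|\le\rho_1$, Lemma 9(b) gives
$$\|\Delta\|^2\lesssim g/\delta^2,\qquad |\xi|\lesssim\sqrt g+g/\delta^2 .$$
The first bound implies $|m|\lesssim\zeta g$. By (S15), $|\langle\gamma,\Delta\rangle|\lesssim h|\xi|$. Hence (S4) yields
$$f(A+\Delta)-f(A)\le-c\min\{|\xi|^2,\delta^2|\xi|\}+O(h|\xi|).\tag{S17}$$
As $h=o(\delta^2)$, (S16) and (S17) show that every global maximizer has $|\xi|\lesssim h$.

On $|\xi|\le\delta^2$, the quadratic map $\xi\mapsto\Phi$ has first derivatives $O(1)$ and second derivatives $O(\delta^{-2})$. The third derivatives of $g$ in $\xi$ are therefore $O(\delta^{-2})$. Also $\nabla_\xi^2m=O(\zeta)$. On this ball,
$$-\nabla_\xi^2f=\mathcal G+O(\zeta+|\xi|/\delta^2),\qquad \mathcal G:=\nabla_\xi^2g(0)=\frac8{\kappa^2}\operatorname{diag}\Big(\sigma^2,\frac{|w|^2}{\delta^2},\sigma^2,\sigma^2\Big)+O(\delta).\tag{S18}$$
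Both $\mathcal G$ and its inverse are bounded. The maximizer $\xi^+$ is thus unique, the Hessian there is negative definite, and its coordinates satisfy
$$x=\frac{\kappa^2}{8\sigma^2}\gamma_x+o(h),\qquad y=\frac{\kappa^2}{8|w|^2}\gamma_y+o(h/\delta).\tag{S19}$$

We need a finer bound on $v$. Along the segment from $0$ to $\xi^+$, the symmetries in Lemma 9(a) give $\partial_v\partial_xg=O(\delta)$ and $\partial_v\partial_yg=O(\delta|y|)$, while $\partial_v^2g\succeq cI$. The equation $\partial_vf(\xi^+)=0$ therefore implies
$$|v|\lesssim|\gamma_v|+\delta|x|+\delta y^2+\epsilon\|\Delta\|\lesssim h\delta,\tag{S20}$$
where we used $\|\Delta\|\lesssim h/\delta$.

**Step 4: The new state.** We have $\sigma^+=\sigma+x+O(y^2)$ and $y^2\lesssim\zeta^2h$. Thus (S15) and (S19) prove (6). By (S20), $|w^+-w|\lesssim h\delta$.

Next, $\vartheta^+=\vartheta+y/\sigma+o(h/\delta)$. Put $k=\kappa h/(8\sigma|w|^2)$, which is of order $\zeta^2$. Equations (S15) and (S19) give, for large $n$,
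$$|\vartheta^+|\le(1-k)|\vartheta|+\Lambda_0k\delta,$$
where $\Lambda_0$ does not depend on $\Lambda$. Choose $\Lambda\ge\Lambda_0$, and also large enough for the initial state. The bound on $\vartheta$ in (S14) is then preserved.

By (S18), the new Laplace covariance of $\xi$ is $(\mathcal G^{-1}+o(1))/n$. Since $n\delta^2=1/h$ and $\kappa$ is close to $2$,
$$\lambda^+:=\operatorname{Var}(y)=\frac{\kappa^2(1+o(1))}{8n|w|^2}\in\Big[\frac{b^2h}4,\frac h{b^2}\Big].\tag{S21}$$
All other entries of the covariance of $(x,y,v)$ are $o(1/(n\delta))=o(h\delta)$. As $S=I+O(\epsilon)$, it follows that $V_j^+=\lambda^+I+o(h\delta)$. By (5), the new state is regular and satisfies the bounds on $W_j^{-1}$ and $N$.

**Step 5: Total variation.** Put $\omega=\sqrt n(\xi-\xi^+)$ and $\mathcal P=-\nabla_\xi^2f(\xi^+)$. The exact and Laplace updates have unnormalized densities
$$p_1(\omega)=e^{n\{f(\xi)-f(\xi^+)\}},\qquad p_2(\omega)=e^{-\omega^\top\mathcal P\omega/2}.$$
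We have $p_2\lesssim e^{-c|\omega|}$ everywhere. By (S17), the same bound holds for $p_1$ on $\|\Delta\|\le\rho_1$.

On $|\xi|\le\delta^2$, equation (S18) gives $|\log(p_1/p_2)|\lesssim\zeta(|\omega|^2+|\omega|^3)$. This region contributes $O(\zeta)$ to $\int|p_1-p_2|\,d\omega$. Outside it, $|\omega|\gtrsim1/\zeta$. The exponential bounds and (S16) show that the remaining contribution is $O(e^{-c/\zeta}+n^2e^{-cnh})$, which is $o(\zeta)$ because $nh/\log n\to\infty$. Since $\int p_2\asymp1$, we conclude that $d_{TV}(q^L,q^{VI})\lesssim\zeta$.

**Step 6: Iteration.** Each sweep changes $\sigma$ by $O(h)$ and $w$ by $O(h\delta)$, and preserves the other conditions in (S14). Initially $\sigma=1+O(\delta)$. For small $\tau$, induction shows that (S14) holds through sweep $T=\lfloor\tau/h\rfloor$. This proves (a) and the bound on $H^{(T)}$.

After the first sweep, (6), (S21) and $\rho\le b^2/10$ give $\sigma^+-\sigma\ge b^2h/20$. Therefore
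$$\|A^{(T)}-I\|\ge\sigma^{(T)}-1\ge b^2\tau/20-o(1).\qquad∎$$

## S6 Proof of Theorem 6

In this section, constants depend only on $\Lambda$. Since $nh\ge2u$, the hypothesis implies $h<c^2/4$. We may therefore assume that $h$ is small.

The singular values of an $a\times b$ standard Gaussian matrix, with $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $s=\sqrt{2r}$ to the standardized least squares error and to the $(n-1-p)\times r$ matrix of standardized residual contrasts. With probability at least $1-4e^{-r}$,
$$\|F\|\lesssim h,\qquad \|E\|\lesssim\sqrt h .$$

On this event, suppose that a fixed point with the stated bounds exists. As in Lemma 8, $W_j\preceq3I$ and (S8) holds. Equation (5) also bounds $\|\mathbb EZ^\top Z\|$ and $\|\mathbb EZZ^\top\|$. Hence (S1) and the computation leading to (S3) hold in spectral norm, with $O(h)$ in place of $O(1/n)$.

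**Step 1: Upper bound on $\operatorname{tr}H$.** By (S1), $\|W_j-J_j^{-1}\|_1\lesssim\operatorname{tr}H+u\sqrt h$. Thus $\|\mathcal E\|_1\lesssim\sqrt h\operatorname{tr}H+uh$. Since $\gamma=0$, equations (S3) and (S6) give
$$\operatorname{tr}H\lesssim uh.\tag{S22}$$

**Step 2: Directions of small curvature.** Let $A=\sum_i\sigma_i\mathbf a_i\mathbf b_i^\top$ be a singular value decomposition. The matrices
$$\Delta_{ij}=(\mathbf a_i\mathbf b_j^\top-\mathbf a_j\mathbf b_i^\top)/\sqrt2,\qquad i<j,$$
are orthonormal. Fix $\Delta=\Delta_{ij}$, and put $\bar W_1=(C^\top RC)^{-1}$, $\bar W_0=(D^\top RD)^{-1}$ and
$$\Theta_s=C_{A+s\Delta}\bar W_1C_{A+s\Delta}^\top+D_{A+s\Delta}\bar W_0D_{A+s\Delta}^\top .$$
By (S1), $W_l\preceq\bar W_l+O(h)I$ for $l=0,1$. Also $G_l=R+O(h)$. With dots denoting derivatives at $s=0$, equation (3) gives
$$\begin{aligned}-\nabla^2f(A)[\Delta,\Delta]&\le\tfrac12\tfrac{d^2}{ds^2}\operatorname{St}(R\Theta_s)\big|_{s=0}+O(h)\\&=\tfrac12\operatorname{tr}\{(\Theta_0^{-1}\dot\Theta)^2\}+\tfrac12\operatorname{tr}\{(R-\Theta_0^{-1})\ddot\Theta\}+O(h).\end{aligned}$$

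We have $\bar W_l=J_l^{-1}+O(\sqrt h)$. If $\bar W_l$ is replaced by $J_l^{-1}$, the blocks of $\dot\Theta$ are
$$\Delta^\top J_0^{-1}A+A^\top J_0^{-1}\Delta,\qquad \Delta J_1^{-1}-J_0^{-1}\Delta,\qquad \Delta J_1^{-1}A^\top+AJ_1^{-1}\Delta^\top,$$
and the transpose of the second. Each has Frobenius norm $O(|\sigma_i-\sigma_j|)$. Hence $\|\dot\Theta\|_F\lesssim|\sigma_i-\sigma_j|+\sqrt h$.

Next, $R-\Theta_0^{-1}=P_AE(I-P_A)+(I-P_A)EP_A$. The second trace is therefore $O(\sqrt h\,\|D^\top\ddot\Theta C\|_1)$, where
$$D^\top\ddot\Theta C=2\Delta\bar W_1\Delta^\top A-2A\Delta^\top\bar W_0\Delta .$$
This matrix vanishes when $\bar W_l=J_l^{-1}$. As $\Delta$ has rank two, its nuclear norm is $O(\sqrt h)$. We conclude that
$$-\nabla^2f(A)[\Delta_{ij},\Delta_{ij}]\lesssim(\sigma_i-\sigma_j)^2+h.\tag{S23}$$

**Step 3: Counting.** Divide $[0,\Lambda]$ into $k=\lfloor\min\{u/2,h^{-1/2}\}\rfloor$ equal intervals. By convexity, at least $\frac u2(\frac uk-1)\ge u^2/(4k)$ pairs of singular values lie in a common interval. For each such pair, the right side of (S23) is $O(k^{-2})$.

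The Cauchy–Schwarz inequality gives $\langle\Delta,H\Delta\rangle\ge1/\langle\Delta,H^{-1}\Delta\rangle$ for unit $\Delta$. Summing over these pairs and using (4),
$$\operatorname{tr}H\gtrsim\frac{u^2}{k}\cdot\frac{k^2}{n}.$$
Together with (S22), this gives $nh\gtrsim uk\gtrsim u\min\{u,h^{-1/2}\}$, which contradicts the hypothesis when $c$ is small. ∎
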